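# The Price of Being One Step Behind: Order-Tight Energy-Per-Bit Bounds for the Gaussian Relay Channel at Large Relay-to-Receiver Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosut, Effros and Langberg used a differential equation to bound the energy-per-bit of rank-1 linear codes for the Gaussian relay channel. We ask how far any code, linear or not, can improve on their bound when the gain $a$ into the relay is fixed and the gain $b$ out of the relay tends to infinity. The minimum energy-per-bit then tends to $2\ln 2/(1+a^2)$, and we show that its excess over this limit has exact order $\sqrt{\ln b}/b$. The differential-equation bound attains this order with the best constant among linear codes, but for every $a$ a nonlinear code has a smaller constant. For $a\le 1/2$ we find the optimal constant over all codes, and the constant of the differential-equation bound exceeds it by the factor $(1+a^2)/\sqrt{1+2a^2}<1.021$. For $a>1/2$ we find the optimal constant to within a factor $\sqrt2$.

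## I. Introduction

A relay close to the receiver can pass along what it hears at little cost. The two then act almost like one receiver with two antennas, and the minimum energy-per-bit approaches the two-antenna value [2]. A tension remains, however. The transmitter saves energy by spreading its signal over many dimensions, while the relay pays for each dimension that it forwards. The relay must also stay one step behind the signal.

Kosut, Effros and Langberg [1] studied a low-complexity approach in which the relay is linear and the transmitted covariance has rank 1. They derived an achievable energy-per-bit from a system of differential equations, and they suspected it to be optimal or nearly so among rank-1 linear codes. A designer would also want to know what is lost by using such codes at all. Existing converse bounds are too weak to say.

This work addresses that question as the relay-to-receiver gain grows. Its main contribution is a converse for all codes that matches the excess energy of [1] in order. We also construct a nonlinear code that improves the leading constant, and that meets the converse when $a\le1/2$. Section II gives the model and Section III the results. Section IV treats linear codes and the construction, and Section V proves the converse. The lemmas are proved in the appendices.

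## II. Problem Description

*Notation:* We write $\log$ for the base-2 logarithm, and measure information in nats. Differential entropy is $h$, relative entropy is $\mathrm{KL}$, and $\mathcal N$ is the standard Gaussian law on $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Projections are orthogonal, and $\mathbf 1\{A\ge x\}$ projects onto the eigenvectors of $A$ with eigenvalue at least $x$.

For gains $a,b>0$, the relay and the receiver observe
$$Y_{ri}=aX_i+Z_{ri},\qquad Y_i=X_i+bX_{ri}+Z_i,$$
with independent standard Gaussian noises. The relay input $X_{ri}$ is a function of $Y_r^{i-1}$. The energy-per-bit of a code is the maximum transmitter energy plus the maximum relay energy, divided by the number of message bits. Let $\mathcal E^*$ be the infimum of the values achievable with vanishing error probability.

A linear relay sends $X_r=DY_r$, with $D$ strictly lower triangular. By [2], the best energy-per-bit of linear codes is
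$$\mathcal E^*_{\rm LR}=\inf_{k,\Sigma,D}\frac{\operatorname{tr}(\Sigma+a^2D\Sigma D^T+DD^T)}{\frac12\log\det\big(I+\Sigma(I+abD)^T(I+b^2DD^T)^{-1}(I+abD)\big)},\tag{1}$$
where $\Sigma\succeq0$ and $D$ are $k\times k$. Restricting $\Sigma$ to rank 1 defines $\mathcal E^*_{\rm 1LR}$. Let $\mathcal E_{\rm DE}$ be the upper bound on $\mathcal E^*_{\rm 1LR}$ from [1, Thm. 1], which we restate in Appendix C.

Throughout, $a$ is fixed and $b\to\infty$. We put
$$\Gamma=1+a^2,\qquad w=\frac{\Gamma^2-a^4}{2}=\frac{1+2a^2}{2},\qquad \ell=\ln b,\qquad \eta=\frac{\sqrt{\ell}}{b}.$$
The *excess* of an energy-per-bit $\mathcal E$ is
$$\Delta(\mathcal E)=\frac{\Gamma\mathcal E}{2\ln2}-1.$$

### A. Prior Bounds

El Gamal, Mohseni and Zahedi [2] evaluated the bounds of Cover and El Gamal [3] for this problem. The cut-set bound gives $\Delta(\mathcal E^*)\ge a^2/(1+b^2)$. The excess of their block-Markov bound tends to $\min\{a^2,a^{-2}\}$, while that of time-shared compress-forward tends to zero [2], [4].

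The cut-set bound on capacity is known not to be tight. Wu, Barnes and Özgür [5] proved this for a symmetric Gaussian channel with a digital relay link. El Gamal, Gohari and Nair [6] proved it for the present channel. Their bound for this channel cannot give an excess above $O(1/b)$. To see this, take independent Gaussian inputs of powers $p$ and $2a^2p/b$ in [6, Cor. 1], let the auxiliary variable be $X$ plus a component of $Z_r/a$ of variance $bp$, and let $p\to0$.

## III. Main Result

Define
$$c(a)=a\sqrt{\frac{2(1+2a^2)}{1+a^2}},\qquad \omega(a)=\begin{cases}1,&a\le1/2,\\ 2a,&1/2\le a\le1,\\ 1+a^2,&a\ge1.\end{cases}$$

**Theorem 1.** For each fixed $a>0$, as $b\to\infty$,
$$\left(\frac{c(a)}{\sqrt{\omega(a)}}-o(1)\right)\frac{\sqrt{\ln b}}{b}\ \le\ \Delta(\mathcal E^*)\ \le\ \left(\frac{c(a)}{\max\{1,a\}}+o(1)\right)\frac{\sqrt{\ln b}}{b}.$$
The two constants differ by a factor of at most $\sqrt2$. For $a\le1/2$ they agree, so that
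$$\mathcal E^*=\frac{2\ln2}{1+a^2}\left(1+\big(c(a)+o(1)\big)\frac{\sqrt{\ln b}}{b}\right).$$

**Theorem 2.** For each fixed $a>0$, as $b\to\infty$, each of $\Delta(\mathcal E^*_{\rm LR})$, $\Delta(\mathcal E^*_{\rm 1LR})$ and $\Delta(\mathcal E_{\rm DE})$ equals
$$\left(a\sqrt{2(1+a^2)}+o(1)\right)\frac{\sqrt{\ln b}}{b}.$$

Thus, in this regime, no code improves the order of the excess in [1], and no linear code improves its constant. For every $a$, nonlinear codes are strictly better once $b$ is large. For $a\le1/2$ the possible improvement is exactly
$$\lim_{b\to\infty}\frac{\Delta(\mathcal E_{\rm DE})}{\Delta(\mathcal E^*)}=\frac{1+a^2}{\sqrt{1+2a^2}}<1.021.$$
At the value $a=1.1$ plotted in [1], the ratio eventually lies between $1.31$ and $1.78$. These statements are asymptotic, and we make no numerical claim at a given $b$. The optimal constant for $a>1/2$ remains open.

## IV. Linear Codes and How to Beat Them

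We begin with the lower bound in Theorem 2, proved in Appendix A.

**Lemma 1.** We have $\Delta(\mathcal E^*_{\rm LR})\ge(a\sqrt{2\Gamma}-o(1))\eta$. Linear codes of a fixed dimension $k\ge2$ have excess $\Omega(b^{-(2k-2)/(2k-1)})$.

In particular, the two-dimensional code of [2] has excess $\Omega(b^{-2/3})$. Linear codes need unbounded dimension, as used in [1], to reach the right order.

Our achievability results share one calculation. Let $\sigma$ be a constant multiple of $\eta$. Suppose that, per block, a code uses energy at most $\sigma+(c'+o(1))\eta^2$ and carries at least $\frac12(\Gamma\sigma-w'\sigma^2)-o(\eta^2)$ nats. Its excess is then at most $c'\eta^2/\sigma+w'\sigma/\Gamma+o(\eta)$. Taking $\sigma=\eta\sqrt{c'\Gamma/w'}$ gives
$$\Delta\le\big(2\sqrt{c'w'/\Gamma}+o(1)\big)\eta.\tag{2}$$

The next lemma, proved in Appendix B, supplies a relay with a single register. The relay steers the part of the matched-filter output that it has not yet forwarded toward zero. This resembles the use of minimum-energy stabilization in feedback coding [7].

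**Lemma 2.** Fix $\delta>0$. For all large $b$ there are a unit vector $s$ with $s_1^2\ge1/(1+\delta)$ and a strictly lower triangular $F$ such that
$$\|as-F^Ts\|^2=O(1/b),\qquad \|F\|^2\le(1+\delta)a^2\ell+O(1).$$

Take $D=F/b$ and send $\Theta s$, where $\Theta$ is centered Gaussian with variance $\sigma$. Put $z=as-F^Ts$. The statistic $s^TY$ has gain $g=\Gamma-az^Ts$ and noise variance $\nu=\Gamma-2az^Ts+\|z\|^2$. Hence
$$g^2/\nu\ge2g-\nu=\Gamma-\|z\|^2=\Gamma-o(\eta).$$
The relay energy is at most $(1+a^2\sigma)\|F\|^2/b^2$. So (2) applies with $c'=(1+\delta)a^2$ and $w'=\Gamma^2/2$. Letting $\delta\to0$ proves the upper bound in Theorem 2 for $\mathcal E^*_{\rm 1LR}$ and $\mathcal E^*_{\rm LR}$. The following lemma, proved in Appendix C, completes that theorem.

**Lemma 3.** $\Delta(\mathcal E_{\rm DE})\le(a\sqrt{2\Gamma}+o(1))\eta$.

To do better, we use the fact that the first symbol in Lemma 2 holds almost all of the transmitter's energy. Its position can carry a second message. The construction combines pulse-position modulation with the idea, from [3, Thm. 7], of decoding one layer at the relay and forwarding another.

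*Proof of the upper bound in Theorem 1.* Fix $\delta$ and an integer $q>2$, and code over many blocks. One message selects the amplitudes $\Theta$ from a random Gaussian codebook. A second message selects positions in $\{1,\dots,q\}$ from an independent uniform codebook. There are three phases.

1. Each block receives $q$ slots, and the transmitter sends $s_1\Theta$ in the selected slot. The relay is silent. After all blocks, it decodes the second message.
2. The transmitter sends the remaining coordinates of $\Theta s$ for each block. The relay applies $F/b$, using the selected slot as its first observation.
3. The transmitter is silent, and the relay sends the second message with a point-to-point code. The energy per nat can be made arbitrarily close to $2/b^2$.

The receiver learns the positions, forms $s^TY$ for each block, and decodes the first message at the same rate as before.

It remains to find the rate of the second message. Averaged over the amplitude codebook, the relay sees a memoryless channel in phase 1. The selected slot has variance $1+\varrho$, where $\varrho=a^2s_1^2\sigma$, and the other slots have variance 1. Let $P_j$ be the output law for position $j$, and let $\bar P$ be the average of these laws. Bounding relative entropy by $\chi^2$-divergence, the mutual information is
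$$\mathrm{KL}(P_1\|\mathcal N)-\mathrm{KL}(\bar P\|\mathcal N)\ge\frac{\varrho-\ln(1+\varrho)}2-\frac{(1-\varrho^2)^{-1/2}-1}{q}=\Big(1-\frac2q\Big)\frac{\varrho^2}4-O(\varrho^3).$$
At this rate, phase 3 costs $O(\sigma^2/b^2)=o(\eta^2)$ per block. To meet the maximum-energy requirement, each node stops if it would exceed its mean energy by a small fraction. By the law of large numbers, this has vanishing probability.

Letting $q\to\infty$ and $\delta\to0$ gives (2) with $c'=a^2$ and $w'=w$. This is the claimed bound for $a\le1$.

For $a>1$, take $s_1=1$ and omit phase 2. The relay instead quantizes the selected samples, using a Gaussian test channel of noise variance $1/b$, and sends the index in phase 3. This takes $\ell/2+O(1)$ nats per block, and hence energy $(1+o(1))\eta^2$. The receiver's signal-to-noise ratio is $\sigma(\Gamma-O(1/b))$. So (2) holds with $c'=1$ and $w'=w$. ∎

## V. From a Good Code to a Subspace

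Consider a finitely supported input $X\in\mathbb R^n$ and bounded, strictly causal relay functions. Put
$$U=bX_r,\qquad P=\mathbb E\|X\|^2,\qquad Q=\mathbb E\|U\|^2,\qquad L=\Gamma P-2I(X;Y).$$
Since $Y$ is a function of $(X+Z,Y_r)$, we have $L\ge0$. By Fano's inequality, for each $b$ we can choose such a system with
$$\frac{L+\Gamma Q/b^2}{\Gamma P}\le\frac{\Gamma(P+Q/b^2)}{2I(X;Y)}-1\le\Delta(\mathcal E^*)+\frac1b.\tag{3}$$
Let $N=P/\eta$. The upper bound already proved implies
$$L=O(\eta^2N),\qquad Q=O(N\ell).\tag{4}$$
None of the estimates below depends on $n$. Our goal is the tradeoff
$$LQ\ge(1-o(1))\,\frac{w\,a^2}{\omega(a)}\,P^2\ell.\tag{5}$$

The plan is to find a subspace, known to the relay, that contains almost all of the signal. A large subspace forces $Q$ to be large, and a small one forces $L$ to be large.

Let $T_t=tX+B_t$, where $B$ is an independent standard Brownian motion. Let $p_t(\cdot|y)$ be the law of $X$ given $T_t=y$, with mean $m_t(y)$ and covariance $C_t(y)$. A reliable code is decodable at $t=\Gamma$, so we work slightly below that value. Fix $\varepsilon\in(0,1/4)$, on which constants may depend. For $\gamma\in[1-2\varepsilon,1-\varepsilon]$, put
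$$t=a^2+\gamma,\qquad T=aY_r+\gamma X+\sqrt\gamma Z,\qquad Y_0=U/\sqrt\gamma+Z.$$
The pair $(X,T)$ has the law of $(X,T_t)$. Let $T'$ be a copy of $T$ with the same $X$ and fresh noise. With $K=\lceil\eta^{-2}\rceil$, define
$$H=I+KC_t(T),\qquad H'=I+KC_t(T'),\qquad d=\|\ln(H'^{-1/2}HH'^{-1/2})\|.$$

Appendix D collects the tools that we use. The first step, proved in Appendix E, shows that the posterior covariance has few significant directions, and that it depends little on the noise on a logarithmic scale.

**Lemma 4.** One can choose $\gamma\in[1-2\varepsilon,1-\varepsilon]$, depending on $b$, so that
$$\mathbb E\|m_t(T)\|^2+\mathbb E\|C_t(T)\|^2=O(\eta^2N),\qquad \mathbb E\ln\det H+\mathbb E d^2=O(N\ell).$$

Fix this $\gamma$. The vector $V=aY_r-U$ is the part of the relay's contribution to maximal-ratio combining that was not delivered over the air. Put
$$\sigma_0=\eta\exp(-\ell^{2/3}),\qquad \kappa=K\sigma_0,\qquad \Pi_0=\mathbf 1\{C_t(T')\ge\sigma_0\}.$$
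Note that $\ln\kappa=\ell+o(\ell)$. Below, $W$ and $W_j$ denote fresh standard Gaussian vectors. The next lemma, proved in Appendix F, says that a very fine measurement of $\Pi_0V$ adds little to $(X,T',Y_0)$.

**Lemma 5.** We have $\mathbb E\operatorname{rank}\Pi_0=O(N)$ and
$$I(V;\sqrt\kappa\,\Pi_0V+W_0\mid X,T',Y_0)=O(N\sqrt\ell).$$

The relay can arrange this by steering $\Pi_0V$ toward zero, by describing it, or by combining the two. The following lemma, proved in Appendix G, bounds the cost of every such strategy.

**Lemma 6.** Let $\mathcal G$ be a random element that includes $X$, with $Z$ independent of $(\mathcal G,Z_r)$. Let $\Pi$ be a projection determined by $\mathcal G$, with $r=\mathbb E\operatorname{rank}\Pi=O(N)$. Let $J=\sqrt{\kappa'}\,\Pi V+W$, where $\ln\kappa'=\ell+o(\ell)$. If
$$I(\mathcal G;Z_r)+I(V;J\mid\mathcal G,Y_0)=o(N\ell),$$
then $r\le\bar r+o(N)$, where $\bar r=\omega(a/\sqrt\gamma)\,Q/(a^2\ell)$.

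The subspace in Lemma 5 is identified at signal-to-noise ratio $t$, whereas the relay has only $a^2$. We pass to the relay's level by pooling the subspaces of several codewords that it considers plausible. The details are in Appendix H.

**Lemma 7.** Fix $\tau\ge1$. For all large $b$ there is a random projection $\hat\Pi$ such that $X\to Y_r\to\hat\Pi$ is a Markov chain,
$$\mathbb E\|(I-\hat\Pi)X\|^2\le e^{-\tau}P,\qquad\text{and}\qquad\mathbb E\operatorname{rank}\hat\Pi\le\bar r+o(N).$$

The last lemma, proved in Appendix I, shows that such a subspace costs rate. It holds for every finitely supported input.

**Lemma 8.** Let $\tau\ge1$ and $r>0$. Suppose that $X\to Y_r\to\hat\Pi$ is a Markov chain, $\mathbb E\|(I-\hat\Pi)X\|^2\le e^{-\tau}P$, and $\mathbb E\operatorname{rank}\hat\Pi\le r$. Then
$$(\tau-1)wP-\tau\Gamma L\le\sqrt{Lr}\,\big((\tau+2)\sqrt w+\Gamma\sqrt{2\tau+4}\big).$$

*Proof of the lower bound in Theorem 1.* By (4), $L=o(P)$ and $LN=O(P^2)$. Lemmas 7 and 8 therefore give
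$$L\bar r\ge\big(1-O(\tau^{-1/2})-o(1)\big)wP^2.$$
Let $b\to\infty$, then $\tau\to\infty$, and then $\varepsilon\to0$. Since $\omega$ is continuous, this proves (5). By (3) and the arithmetic-geometric mean inequality,
$$\Delta(\mathcal E^*)+\frac1b\ge\frac{2\sqrt{LQ/\Gamma}}{bP}\ge\left(\frac{c(a)}{\sqrt{\omega(a)}}-o(1)\right)\eta.$$
Finally, $1/b=o(\eta)$. ∎

## Appendix A: Proof of Lemma 1

Put $F=bD$ and $M=(I+aF)^T(I+FF^T)^{-1}(I+aF)$. Expanding gives
$$\Gamma I-M=(aI-F)(I+F^TF)^{-1}(aI-F)^T.\tag{6}$$
Suppose that a code in (1) has excess below a small number $x>0$, and let $\mu=\Gamma/(1+x)$. Let $j$ be the number of eigenvalues of $M$ above $\mu$. All eigenvalues are at most $\Gamma$. Hadamard's inequality in an eigenbasis of $M$ gives
$$\frac{\mu\|F\|^2}{b^2}<\ln\det(I+\Sigma M)-\mu\operatorname{tr}\Sigma\le j\max_{p\ge0}\{\ln(1+\Gamma p)-\mu p\}\le\frac{jx^2}2.\tag{7}$$
In particular $j\ge1$. By (6), there is a $j$-dimensional space of vectors $v$ satisfying
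$$\|(aI-F)v\|^2\le\Gamma x(\|v\|^2+\|Fv\|^2).$$
Also $\|Fv\|^2\le2a^2\|v\|^2+2\|(aI-F)v\|^2$. Hence $j$ of the squared singular values $y_i$ of $I-F/a$ are $O(x)$.

Strict triangularity gives $\prod_iy_i=1$ and $\sum_iy_i=k+\|F\|^2/a^2$. Therefore
$$\|F\|^2/a^2=\sum_i(y_i-1-\ln y_i)\ge j\big(\ln(1/x)-O(1)\big).$$
For fixed $\delta\in(0,1)$ and $x=(1-\delta)a\sqrt{2\Gamma}\,\eta$, this contradicts (7) when $b$ is large.

If $k$ is fixed, the product constraint forces some $y_i$ to be $\Omega(x^{-1/(k-1)})$. Since $j\le k$, (7) then gives $x^{2+1/(k-1)}=\Omega(b^{-2})$. ∎

## Appendix B: Proof of Lemma 2

Let $\rho^2=1/(1+\delta)$, $\theta^2=\delta(1-\rho^2)$ and $k=\lceil\ell/(1-\rho^2)\rceil$. Before normalization, take $s_1=1$ and $s_i=\theta\rho^{i-2}$ for $2\le i\le k$. Then $1\le\|s\|^2\le1+\delta$. Define $U=FY_r$ by $U_1=0$ and
$$y_2=aY_{r1}/\theta,\qquad U_i=(1-\rho^2)y_i,\qquad y_{i+1}=\rho y_i+aY_{ri}/\rho.$$
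By induction,
$$\sum_{j<i}s_j(aY_{rj}-U_j)=\theta\rho^{i-2}y_i.$$
With standard white noise in place of $Y_r$,
$$\mathbb Ey_i^2\le\frac{a^2\rho^{2(i-2)}}{\theta^2}+\frac{a^2}{\rho^2(1-\rho^2)}.$$
Taking $i=k+1$ gives $\|as-F^Ts\|^2=O(\rho^{2k})=O(1/b)$. Summing $\mathbb EU_i^2$ gives
$$\|F\|^2\le ka^2(1-\rho^2)/\rho^2+O(1)=(1+\delta)a^2\ell+O(1).$$
Now normalize $s$. ∎

## Appendix C: Proof of Lemma 3

After eliminating the parameter $\psi$, the bound of [1] reads as follows. Let $A_f,B_f>0$ satisfy $A_f/B_f\le a^2$. Follow the level curve of $AB+1/A-1/B$ in the positive quadrant from $(A_f,B_f)$ to a point $(A_0,B_0)$ with $A_0\ge A_f$. Put
$$I_j=\int_{A_f}^{A_0}\frac{B^j\,dA}{1+AB^2},\qquad j=1,2.$$
By [1, Lemma 1], exactly one endpoint satisfies
$$a^2B_fe^{I_2}=A_0(1+B_fI_1)^2.\tag{8}$$
Then $\mathcal E_{\rm DE}$ is the infimum over $(A_f,B_f)$ of $(Q_1+Q_2)/(\frac12\log\Lambda)$, where
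$$Q_1=\frac{e^{I_2}-1}{a^2},\qquad b^2Q_2=\frac{(1/B_f+I_1)^2(I_1+A_fB_f)}{a^2}-1,\qquad \Lambda=\frac{A_0}{a^2}\Big(\frac1{B_f}+A_0B_0-A_fB_f\Big).$$

We choose the endpoint first. For $\sigma$ a constant multiple of $\eta$, let $A_0^3=1/(b^2\ell)$ and $A_0^2B_0=a^2\sigma$. Then $\ln(B_0/A_0)=\ell+o(\ell)$. As $B$ decreases from $B_0$, so does $A$. The equation of the curve gives, uniformly,
$$A=(1+o(1))\frac{A_0B}{A_0+B},\qquad \frac{B^2\,dA}{1+AB^2}=\frac{A^2\,dB}{1-A^2B}.$$
For $B_f\in[A_0/(2a^2),2A_0/a^2]$, it follows that $I_2=(1+o(1))a^2\sigma$ and $I_1\le(1+o(1))A_0^2\ell$. In particular $B_fI_1=o(\eta^2)$.

By continuity, (8) has a solution $B_f=(1+o(1))A_0/a^2$. It is admissible because $A_f/B_f\to a^2/\Gamma$. Hence $Q_1=(1+o(1))\sigma$ and $Q_2\le(a^2+o(1))\eta^2$.

Along the curve, $y=A^2B$ satisfies
$$dy=(1+y+2A/B)\,\frac{B^2\,dA}{1+AB^2}.$$
So $I_2\le\ln(1+A_0^2B_0)$, which means $A_0^2B_0/a^2\ge Q_1$. Together with (8), this gives $\Lambda\ge1+\Gamma Q_1-o(\eta^2)$. The calculation leading to (2) now applies with $Q_1$ in place of $\sigma$, $c'=a^2$ and $w'=\Gamma^2/2$. ∎

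## Appendix D: Tools for the Converse

*The posterior process.* Let $f(s)=\mathbb E\|m_s(T_s)\|^2$. The I-MMSE formula [8] states that $2I(X;T_\Gamma)=\int_0^\Gamma(P-f(s))\,ds$. Since $I(X;Y)\le I(X;T_\Gamma)$,
$$\int_0^\Gamma f(s)\,ds\le L.\tag{9}$$
We have $\nabla m_s=C_s=-\nabla_y^2\ln p_s(x|y)$. Along $T_s$, the equations of stochastic localization [9], [10] are
$$dm_s=C_s\,d\beta,\qquad dC_s=\sum_i\partial_iC_s\,d\beta_i-C_s^2\,ds,$$
where $\beta$ is the innovation Brownian motion. All coefficients are bounded because $X$ has finite support. Thus $f'(s)=\mathbb E\|C_s\|^2$.

For $\lambda>0$ and $H_s=I+\lambda C_s$, put
$$\Psi_\lambda(s)=\mathbb E\ln\det H_s,\qquad g_\lambda(s)=\mathbb E\sum_i\|H_s^{-1/2}(\partial_iH_s)H_s^{-1/2}\|^2.$$
Itô's formula gives
$$\Psi_\lambda'(s)=-\lambda\,\mathbb E\operatorname{tr}(H_s^{-1}C_s^2)-g_\lambda(s)/2\le-g_\lambda(s)/2.\tag{10}$$

*The matrix logarithm.* Along a smooth path of positive definite matrices [11, Ch. 6],
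$$\Big\|\frac{d}{d\theta}\ln H_\theta\Big\|\le\|H_\theta^{-1/2}\dot H_\theta H_\theta^{-1/2}\|.\tag{11}$$
In an eigenbasis, this is the inequality $(\ln x-\ln y)/(x-y)\le(xy)^{-1/2}$.

*Log-concave laws.* If $\zeta$ has density $e^{-\psi}$ with $\psi$ convex, the inverse log-Sobolev inequality [12], [13, Thm. 1] states that
$$h(\zeta)\le h(\mathcal N)-\tfrac12\mathbb E\ln\det\nabla^2\psi(\zeta).\tag{12}$$
If $\psi$ is smooth and strongly convex, the Brascamp–Lieb inequality [14] states that $\operatorname{Cov}\zeta\preceq\mathbb E(\nabla^2\psi)^{-1}$. For such $\psi$ and any fixed $n\times n$ matrix $R$, these imply
$$I(\zeta;R\zeta+W)\le\tfrac12\mathbb E\ln\det\big(I+R(\nabla^2\psi)^{-1}R^T\big).\tag{13}$$
Indeed, let $\zeta'=R\zeta+W$ have density $e^{-\chi}$. Applying Brascamp–Lieb to $\zeta$ given $\zeta'$, and then the Woodbury identity, gives
$$\nabla^2\chi=I-R\operatorname{Cov}(\zeta|\zeta')R^T\succeq\mathbb E\big[(I+R(\nabla^2\psi)^{-1}R^T)^{-1}\mid\zeta'\big].$$
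Apply (12) to $\zeta'$ and use the concavity of $\ln\det$.

*Causality.* Put $u=U/a$ and $\xi=Z_r-u$, so that $V=a^2X+a\xi$. Given $X$, strict causality makes $Z_r\mapsto\xi$ a volume-preserving bijection. It also gives $\mathbb E\,u^TZ_r=0$. So for any $\mathcal G$ that includes $X$,
$$2\,\mathbb E\,\mathrm{KL}(P_{\xi|\mathcal G}\|\mathcal N)=2I(Z_r;\mathcal G)+Q/a^2.\tag{14}$$

*Triangular coupling.* Let $\zeta$ have a density. Map each $\zeta_i$ through its conditional distribution function given $\zeta^{i-1}$, and then through the standard normal quantile function. The resulting vector $\tilde\zeta$ has law $\mathcal N$. Talagrand's one-dimensional inequality and the chain rule give [15]
$$\mathbb E\|\zeta-\tilde\zeta\|^2\le2\,\mathrm{KL}(P_\zeta\|\mathcal N).\tag{15}$$

## Appendix E: Proof of Lemma 4

First consider any $\gamma$ in the stated interval. Let $Y'=\sqrt\gamma X+Y_0$ and $Y''=\sqrt{1-\gamma}\,X+W$. Jointly with $X$, the vector $\sqrt\gamma Y'+\sqrt{1-\gamma}\,Y''$ has the law of $Y$. Hence
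$$I(X;Y')\ge I(X;Y)-(1-\gamma)P/2=(tP-L)/2\ge I(X;T)-L/2.$$
Moreover, $T$ is a sufficient statistic for $X$ from $(Y_r,Y')$.

Draw $K$ samples $S=(S_1,\dots,S_K)$ independently from $p_t(\cdot|T)$, using fresh randomness. Each $(S_i,T,Y')$ has the law of $(X,T,Y')$. Since the samples depend on the other variables only through $T$,
$$I(S;T|X,Y_0)\le K\,I(S_1;T|Y')=K\,I(X;T|Y')\le KL/2=O(N).\tag{16}$$
Their likelihood $p(S|y)=\prod_ip_t(S_i|y)$ is log-concave in $y$, with $-\nabla^2\ln p=KC_t(y)$.

Let $I_0=I(S;Z_r|X,Z)$. Given $(X,Z,S)$, the negative log-density of $Z_r$ has Hessian $I+a^2KC_t(T)$. So (12) gives
$$2I_0\ge\Psi_{a^2K}(t)\ge\min\{1,a^2\}\Psi_K(t).\tag{17}$$
This is a nonasymptotic counterpart of the log-determinant formula of Clarke and Barron [16].

To bound $I_0$ from above, let $\bar p(S|y)=\mathbb E_W\,p(S|y+aW)$. It is log-concave in $y$ by Prékopa's theorem that marginals preserve log-concavity (see [14]). Put
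$$y_0=tX+\sqrt\gamma Z,\qquad y_1=y_0+U=tX+\sqrt\gamma Y_0.$$
Then $T=y_0+aZ_r=y_1+a\xi$, and
$$I_0=\mathbb E\ln\frac{p(S|T)}{\bar p(S|y_0)},\qquad \nabla\ln\bar p(S|y_0)=\frac1a\mathbb E[Z_r|X,Z,S].$$
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from $\mathcal N$. So this gradient has mean square at most $2I_0/a^2$. Concavity and Cauchy–Schwarz give
$$I_0-\frac{\sqrt{2I_0Q}}a\le\mathbb E\ln\frac{p(S|T)}{\bar p(S|y_1)}=I(S;T|X,Y_0)+\mathbb E\,\mathrm{KL}\big(P_{S|X,Y_0}\,\|\,\bar p(\cdot|y_1)\big).$$
By data processing and (14), the last term is at most
$$\mathbb E\,\mathrm{KL}(P_{\xi|X,Y_0}\|\mathcal N)\le\frac{Q}{2\gamma}+\frac{Q}{2a^2}.$$
Thus $I_0=O(N\ell)$ by (4) and (16). By (17), $\Psi_K(t)=O(N\ell)$ throughout $[\Gamma-2\varepsilon,\Gamma-\varepsilon]$.

On this interval, (10) gives $\int g_K=O(N\ell)$. Since $f$ is nondecreasing, (9) gives $f\le L/\varepsilon$ and $\int f'\le L/\varepsilon$. By Markov's inequality, some $t$ in the interval has both $g_K(t)=O(N\ell)$ and $f'(t)=O(L)$. Fix this $t$.

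It remains to bound $d$. Following the Maurey–Pisier argument [17], join $T'$ to $T$ by
$$T(\theta)=tX+(T'-tX)\cos\theta+(T-tX)\sin\theta,\qquad 0\le\theta\le\pi/2.$$
Each $T(\theta)$ has the law of $T$. Its velocity is an independent centered Gaussian vector of covariance $tI$. Apply (11) to the path $H'^{-1/2}(I+KC_t(T(\theta)))H'^{-1/2}$. The right side of (11) is invariant under congruence, so
$$\mathbb Ed^2\le(\pi/2)^2\,t\,g_K(t)=O(N\ell).$$ ∎

## Appendix F: Proof of Lemma 5

Let $r_0=\operatorname{rank}\Pi_0$. Since $r_0\ln(1+\kappa)\le\ln\det H'$, Lemma 4 gives $\mathbb Er_0=O(N)$.

The difference $T-V=\gamma X+\sqrt\gamma Y_0$ is known under the conditioning. So the information in question equals $I(T;J_0|X,T',Y_0)$, where $J_0=\sqrt\kappa\,\Pi_0T+W_0$. With the samples $S$ of Appendix E, it is at most
$$I(T;S|X,T',Y_0)+I(T;J_0|X,T',S).$$
We dropped $Y_0$ from the second term, which can only increase the conditional entropy of $J_0$. The first term is $O(N)$ by (16), since $T'$ uses fresh noise.

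Given $(X,T',S)$, the negative log-density of $T$ has Hessian $I/t+KC_t(T)\succeq H/\Gamma$. By (13), the second term is at most
$$\tfrac12\mathbb E\ln\det(I+\Gamma\kappa\,\Pi_0H^{-1}\Pi_0).$$
Since $\kappa\Pi_0\preceq H'$, the $r_0$ nonzero eigenvalues of $\kappa\Pi_0H^{-1}\Pi_0$ are bounded by the largest $r_0$ eigenvalues of $H^{-1}H'$. The logarithms of the latter have Euclidean norm at most $d$. Using $\ln(1+\Gamma e^y)\le\ln(1+\Gamma)+|y|$, the second term is at most
$$\tfrac12\mathbb E\big[r_0\ln(1+\Gamma)+\sqrt{r_0}\,d\big]=O(N\sqrt\ell).$$ ∎

## Appendix G: Proof of Lemma 6

Put $\alpha=a/\sqrt\gamma$ and $q=Q/a^2$, so that $Y_0=\alpha u+Z$ and $q=\mathbb E\|u\|^2$. After subtracting a function of $\mathcal G$, we may take $J=\sqrt\lambda\,\Pi\xi+W$, where $\lambda=a^2\kappa'$.

Define $v\ge0$ by $v^2=2I(Z_r;\mathcal G,J)$. Given $(\xi,\mathcal G)$, the vectors $J$ and $Y_0$ are independent. The chain rule and the hypothesis therefore give
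$$v^2=2I(Y_0;J|\mathcal G)+o(N\ell)\le\alpha^2q+o(N\ell).\tag{18}$$

If $\xi$ were standard Gaussian given $\mathcal G$, its posterior given $J$ would be the Gaussian law $\nu_J$ with mean and covariance
$$\mu=\frac{\sqrt\lambda}{1+\lambda}\Pi J,\qquad RR^T=(I+\lambda\Pi)^{-1}.$$
Take $R$ lower triangular with positive diagonal. Its operator norm is at most 1. Bayes' rule gives
$$2\ln\frac{d\nu_J}{d\mathcal N}(\xi)=\operatorname{rank}(\Pi)\ln(1+\lambda)-\|\Pi W\|^2+\frac{\|\Pi J\|^2}{1+\lambda}.$$
Define $z\ge0$ by $z^2=2\,\mathbb E\,\mathrm{KL}(P_{\xi|\mathcal G,J}\|\nu_J)$. Taking expectations and using (14),
$$v^2+q\ge z^2+r\ell-o(N\ell).\tag{19}$$
In particular, $v^2$ and $z^2$ are $O(N\ell)$.

We now obtain a second bound on $v$. Condition on $(\mathcal G,J)$ and put $\zeta=R^{-1}(\xi-\mu)$. By causality, $\zeta_i$ equals $Z_{ri}/R_{ii}$ plus a function of $Z_r^{i-1}$. So the triangular coupling sends $Z_r$ and $\zeta$ to the *same* vector $\tilde Z$. This vector is standard Gaussian and independent of $(\mathcal G,J)$. By (15),
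$$\mathbb E\|Z_r-\tilde Z\|^2\le v^2,\qquad \mathbb E\|\zeta-\tilde Z\|^2\le z^2.$$
Now write
$$u=(I-R)\tilde Z-\mu+(Z_r-\tilde Z)-R(\zeta-\tilde Z).$$
Let $\Pi^\perp=I-\Pi$. Since $\Pi^\perp\mu=0$,
$$\mathbb E\|\Pi^\perp u-\Pi^\perp(I-R)\tilde Z\|^2\le(v+z)^2.$$
Given $(\mathcal G,J)$, the law of $\Pi^\perp(\alpha(I-R)\tilde Z+Z)$ does not depend on $J$. Use it as a reference law for $\Pi^\perp Y_0$. Convexity of relative entropy, applied to Gaussian shifts, gives
$$2I(\Pi^\perp Y_0;J|\mathcal G)\le\alpha^2(v+z)^2.$$
The remaining coordinates contribute at most
$$2I(\Pi Y_0;u|\mathcal G)\le r\ln(1+\alpha^2q/r)=O(N\ln\ell).$$
By the equality in (18), we conclude that
$$v\le\alpha(v+z)+o(\sqrt{N\ell}).\tag{20}$$

There are three cases, each up to an error $o(N\ell)$.

- If $\alpha\le1/2$, then (20) gives $v^2-z^2\le0$.
- If $1/2\le\alpha\le1$, then (20) and (18) give $v^2-z^2\le(2\alpha-1)v^2/\alpha^2\le(2\alpha-1)q$.
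- If $\alpha\ge1$, then (18) gives $v^2-z^2\le\alpha^2q$.

In every case, (19) yields $r\ell\le\omega(\alpha)q+o(N\ell)$. ∎

## Appendix H: Proof of Lemma 7

Fix a positive integer $m$. Let $(X^{(0)},T'^{(0)})=(X,T')$. Using fresh randomness, draw $m$ more pairs independently from the law of $(X,T')$ given $Y_r$. Let $\mathcal G$ consist of all $m+1$ pairs, and let $\Pi_j$ be the projection formed from $T'^{(j)}$ as in Lemma 5. Define
$$A=\sum_{j=0}^m\Pi_j,\qquad \Pi=\mathbf 1\{A\ge1/\ell\},\qquad \hat\Pi=\mathbf 1\{A-\Pi_0\ge1\}.$$
The projection $\hat\Pi$ is a randomized function of $Y_r$, and its rank is at most that of $\Pi$.

*The rank.* Both $V$ and $Y_0$ are functions of $(Y_r,Z)$. So Lemma 5 holds for each pair, with the same $V$ and $Y_0$. Let $O_j=\sqrt\kappa\,\Pi_jV+W_j$. Subadditivity of entropy gives
$$I(V;O_0,\dots,O_m|\mathcal G,Y_0)=O(mN\sqrt\ell)=o(N\ell).$$
With $A^+$ denoting the pseudoinverse, the vector $\ell^{-1/2}A^+\Pi\sum_j\Pi_jO_j$ equals $\sqrt{\kappa/\ell}\,\Pi V$ plus Gaussian noise of covariance $A^+\Pi/\ell\preceq I$. Adding further noise produces the measurement $J$ of Lemma 6, with $\kappa'=\kappa/\ell$.

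The other hypotheses of that lemma also hold. We have $\mathbb E\operatorname{rank}A=O(mN)$, and conditional independence given $Y_r$ implies
$$I(\mathcal G;Z_r)=I(\mathcal G;Y_r|X)\le m\,I(X;Y_r)\le ma^2P/2=o(N).$$
Hence $\mathbb E\operatorname{rank}\hat\Pi\le\mathbb E\operatorname{rank}\Pi\le\bar r+o(N)$.

*The energy outside the subspace.* From here on, the constants in $O(\cdot)$ do not depend on $m$. Since $I+A\preceq2(I+A-\Pi_0)$, we have $I-\hat\Pi\preceq4(I+A)^{-1}$. The $\Pi_j$ are exchangeable, so
$$\mathbb E\|\Pi_0(I-\hat\Pi)\|^2\le\frac{4\,\mathbb E\operatorname{tr}\big(A(I+A)^{-1}\big)}{m+1}\le\frac{4\,\mathbb E[\operatorname{rank}\Pi+\ell^{-1}\operatorname{rank}A]}{m+1}=O(N/m)+o(N).\tag{21}$$

Write $C=C_t(T)$ and $\Pi_*=\mathbf 1\{C\ge\eta/\ell\}$. Lemma 4 and the concavity of the logarithm give $\mathbb E\operatorname{rank}\Pi_*=O(N)$ and
$$\mathbb E\operatorname{tr}C(I-\Pi_*)\le\frac{(\eta/\ell)\,\mathbb E\ln\det H}{\ln(1+K\eta/\ell)}=o(P).\tag{22}$$

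Next, $I-\Pi_0\preceq2\kappa H'^{-1}$ and $\Pi_*\preceq\ell H/(K\eta)$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. So those of $\Pi_*(I-\Pi_0)$, which lie in $[0,1]$, are at most $2\ell\exp(-\ell^{2/3})$ times those of $HH'^{-1}$. At most $4d^2/\ell^{4/3}$ of the latter exceed $\exp(\ell^{2/3}/2)$. Therefore
$$\mathbb E\|\Pi_*(I-\Pi_0)\|^2\le\frac{4\,\mathbb Ed^2}{\ell^{4/3}}+2\ell\exp(-\ell^{2/3}/2)\,\mathbb E\operatorname{rank}\Pi_*=o(N).\tag{23}$$

Given $(Y_r,T,\hat\Pi)$, the law of $X$ is $p_t(\cdot|T)$. Hence
$$\begin{aligned}\mathbb E\|(I-\hat\Pi)X\|^2&\le f(t)+\mathbb E\operatorname{tr}C(I-\hat\Pi)\\&\le f(t)+\mathbb E\operatorname{tr}C(I-\Pi_*)+\mathbb E\Big[\|C\|\big(\|\Pi_*(I-\Pi_0)\|+\|\Pi_0(I-\hat\Pi)\|\big)\Big].\end{aligned}$$
By Lemma 4, (21)–(23) and Cauchy–Schwarz, this is $O(P/\sqrt m)+o(P)$. Choose $m$ large in terms of $\tau$. ∎

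## Appendix I: Proof of Lemma 8

Realize $aY_r$ as $T_{a^2}$, and generate $\hat\Pi$ from it with fresh randomness. For $s\ge a^2$, the law of $X$ given $(T_s,\hat\Pi)$ is $p_s(\cdot|T_s)$. So $\mathbb E\operatorname{tr}(I-\hat\Pi)C_s\le e^{-\tau}P$.

Call the largest $\operatorname{rank}\hat\Pi$ eigenvalues of $C_s$ its *leading* eigenvalues. By Ky Fan's principle, the others have expected sum at most $e^{-\tau}P$.

Put $\sigma=P/r$, $\lambda=e^\tau/\sigma$ and $G=\ln(I+\lambda C_s)$. For a leading eigenvalue $x$, we use
$$\tau+\ln(x/\sigma)\le\ln(1+\lambda x)\le\tau+\ln(1+x/\sigma).$$
For $y\ge0$, both $\ln(1+y)$ and $\ln^2(1+y)$ are at most $y$. Apply this with $y=x/\sigma$ to the leading eigenvalues, and with $y=\lambda x$ to the others. In each group the values $y$ have expected sum at most $r$. Therefore
$$\Psi_\lambda(s)\le(\tau+2)r,\qquad (\mathbb E\|G\|^2)^{1/2}\le(\tau+2)\sqrt r.\tag{24}$$
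Since $x\ln(x/\sigma)\ge-\sigma/e$ and $\mathbb E\operatorname{tr}C_s=P-f(s)$, we also have
$$\mathbb E\operatorname{tr}(C_sG)\ge\tau\big(P-f(s)-e^{-\tau}P\big)-P/e\ge(\tau-1)P-\tau f(s).\tag{25}$$

Recall that $C_s=\nabla m_s$. Gaussian integration by parts in $B_s$ gives
$$\mathbb E\operatorname{tr}(C_sG)=\mathbb E\,m_s^T(GB_s/s-\operatorname{div}G),$$
where the divergence is taken row by row. For each row $G_i$, a further integration by parts gives
$$\mathbb E(G_iB_s/s-\operatorname{div}G_i)^2=\mathbb E\|G_i\|^2/s+\mathbb E\operatorname{tr}\big((\nabla G_i)^2\big).$$
By (11), the last terms sum to at most $g_\lambda(s)$. Combining these facts with (24), (25) and Cauchy–Schwarz,
$$(\tau-1)P-\tau f(s)\le\sqrt{f(s)}\,\Big((\tau+2)\sqrt{r/s}+\sqrt{g_\lambda(s)}\Big).$$

Multiply by $s$ and integrate over $[a^2,\Gamma]$. On this interval $\int s\,ds=w$. Also $\int f\le L$ by (9), and $\int g_\lambda\le2(\tau+2)r$ by (10) and (24). One more application of Cauchy–Schwarz gives
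$$(\tau-1)wP-\tau\Gamma L\le(\tau+2)\sqrt{wLr}+\Gamma\sqrt{(2\tau+4)Lr}.$$ ∎
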